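# Nonnegative inertia accelerates the subgradient extragradient method for monotone equilibrium problems with an error bound: the optimal exponent is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much inertial terms with nonnegative coefficients can accelerate the subgradient extragradient method. The problems considered are monotone Lipschitz-type equilibrium problems in real Hilbert spaces that satisfy an error bound with a known constant $\kappa$. With the usual one-step inertia, the worst-case number of iterations is at least of order $\kappa^2\log(1/\epsilon)$. We introduce an algorithm with constant nonnegative inertial coefficients, realized by four moving averages, that converges in norm and needs $O(\kappa^{4/3}\log(1/\epsilon))$ iterations. We then prove that the exponent $4/3$ is optimal. For each large $\kappa$ there is one linear problem on which no nonnegative inertial and relaxation parameters do better, whatever the length of the memory, as long as the step sizes stay in the standard range. Both bounds also hold for monotone Lipschitz variational inequalities and for nonexpansive fixed point problems with an error bound.

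**Keywords:** Equilibrium problem; Multi-step inertial method; Lipschitz-type condition; Error bound; Lower complexity bound

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $C\subset\mathbb H$ is nonempty, closed and convex. Given a bifunction $f:\mathbb H\times\mathbb H\to\mathbb R$ that vanishes on the diagonal of $C$, the *equilibrium problem* [6] reads:

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge0,\quad\forall y\in C.\tag{EP}$$

Its solution set is denoted by $S$. We say that

(1) $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(2) $f$ is of *Lipschitz type* [17] on $\mathbb H$, with constants $c_1,c_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in\mathbb H,$$
in which case we put $L=2\max\{c_1,c_2\}$;

(3) (EP) has an *error bound* with constant $\kappa\ge1$ on a set $B$ if
$$\operatorname{dist}(x,S)\le\kappa\Big\|x-\arg\min_{y\in C}\big\{L^{-1}f(x,y)+\tfrac12\|x-y\|^2\big\}\Big\|,\quad\forall x\in C\cap B.$$

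An error bound requires neither strong monotonicity nor a unique solution. Solvable affine problems over polyhedra have one on every bounded set [24].

The extragradient method was carried over to (EP) by Tran et al. [27]. In its subgradient version, which originates in [9], the second convex program is solved over a half-space. Rehman, Kumam, Gibali and Kumam [23] added relaxation and an inertial term [1, 20] to that version. Their method belongs to the family

$$\begin{cases}\varrho_n=x_n+\sum_{i=1}^n\vartheta_{n,i}(x_{n+1-i}-x_{n-i}),\\ y_n=\arg\min_{y\in C}\{\lambda_nf(\varrho_n,y)+\frac12\|\varrho_n-y\|^2\},\\ z_n=\arg\min_{y\in H_n}\{\lambda_nf(y_n,y)+\frac12\|\varrho_n-y\|^2\},\\ x_{n+1}=(1-\beta_n)\varrho_n+\beta_nz_n,\end{cases}\tag{1}$$

where $H_n\supset C$ is the set described in Algorithm 1 below, the method starts at rest, and

$$\vartheta_{n,i}\ge0,\qquad\beta_n\ge0,\qquad0<\lambda_n\le1/L.\tag{2}$$

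In [23] only $\vartheta_{n,1}\in[0,1)$ is used. Weak convergence is proved there for pseudomonotone $f$, and the gain in speed is supported by experiments. Longer inertial sums appear in [11, 20].

The purpose of inertia is speed, so the basic question is whether (1)–(2) can be faster, in order of magnitude, than the method without inertia. Under an error bound, the extragradient method needs order $\kappa^2\log(1/\epsilon)$ iterations to reduce the error by a factor $\epsilon$; see [28] for the upper bound and [3] for the lower bound. Inertia is known to help on some operators and to hurt on others [18, 21]. Without an error bound, stationary methods with fixed finite memory cannot improve the extragradient rate [13].

The accelerations known to us leave the class (2). Restarted averaging [2] and restarted Halpern iteration (through the estimate of [16]) attain order $\kappa\log(1/\epsilon)$, but averaging and anchoring correspond to negative $\vartheta_{n,i}$. Other accelerations for bilinear problems transform the operator or use long extrapolation steps [4, 15, 29], or take negative steps [25].

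In this paper we answer the question for monotone Lipschitz-type problems with an error bound. Theorem 3.4 gives a member of (1)–(2), with constant coefficients and no restarts, that needs $O(\kappa^{4/3}\log(1/\epsilon))$ iterations. Theorem 3.8 shows that no member of (1)–(2) has a better order, even if its parameters are chosen with full knowledge of the problem. Example 5.1 shows that the one-step inertia of [23] cannot improve on $\kappa^2$. To our knowledge, both the acceleration and its limit are new.

The acceleration theorem assumes monotonicity rather than pseudomonotonicity. It needs an upper estimate of $\kappa$, and its step size is a small absolute multiple of $1/L$. The absolute constants are not optimized, and the restarted methods mentioned above remain faster. Theorem 3.8 shows that negative coefficients are necessary to reach their speed within (1), for nonnegative relaxation and standard step sizes.

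Section 2 collects the tools. Section 3 contains the algorithm and both bounds. Section 4 treats variational inequalities and fixed points, and Sect. 5 gives examples.

## 2 Preliminaries

We write $N_M$ and $P_M$ for the normal cone of, and the projection onto, a closed convex set $M$, and $a_+=\max\{a,0\}$. The notations $a\lesssim b$ and $O(b)$ involve absolute constants, and $a\asymp b$ means $a\lesssim b\lesssim a$.

We impose the following conditions:

(A1) $f(y,y)=0$ for $y\in C$, $f$ is monotone on $C$, and $S\ne\emptyset$.

(A2) $f$ is of Lipschitz type on $\mathbb H$.

(A3) For $y\in C$, the function $f(\cdot,y)$ is upper semicontinuous on every segment of $C$.

(A4) For $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and subdifferentiable, hence continuous, on $\mathbb H$.

**Lemma 2.1** ([5]) *Let $h:\mathbb H\to\mathbb R$ be convex and continuous, and let $z$ minimize $h+\frac12\|x-\cdot\|^2$ over a closed convex set $M$. Then $x-t-z\in N_M(z)$ for some $t\in\partial h(z)$. In particular, $h(y)-h(z)\ge\langle x-z,y-z\rangle$ for all $y\in M$.*

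The next lemma combines the existence of the resolvent of a bifunction with Minty's theorem.

**Lemma 2.2** ([5, 6, 10]) *Assume* (A1), (A3), (A4), *and let $\lambda>0$. Put*
$$\mathcal A_f(p)=\{\xi:\lambda f(p,y)\ge\langle\xi,y-p\rangle\ \ \forall y\in C\}$$
*for $p\in C$, and $\mathcal A_f(p)=\emptyset$ otherwise. Then $\mathcal A_f$ is maximal monotone and its set of zeros is $S$.*

For a maximal monotone operator $\mathcal A$ with zero set $Z\neq\emptyset$, define
$$D(y,g)=\sup\{\langle g-\xi,p-y\rangle:\xi\in\mathcal A(p)\}.$$
Part (ii) below is the transportation formula of [8].

**Lemma 2.3**

(i) *$D\ge0$. If $p\in Z$, then $D(p,0)=0$ and $\langle g,y-p\rangle\ge-D(y,g)$.*

(ii) *If $(y,g)=(1-t)(y_0,g_0)+t(y_1,g_1)$ with $0<t<1$, then*
$$D(y,g)\le(1-t)D(y_0,g_0)+tD(y_1,g_1)+t(1-t)\langle y_1-y_0,g_1-g_0\rangle.$$

(iii) *If $\delta>0$ and $\delta\operatorname{dist}(p,Z)\le\|\xi\|$ whenever $\xi\in\mathcal A(p)$, then*
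$$\operatorname{dist}(y,Z)^2\le4\delta^{-2}\|g\|^2+8\delta^{-1}D(y,g).$$

*Proof* Part (i) follows from maximal monotonicity. Part (ii) expresses the convexity of the Fitzpatrick function $D(y,g)+\langle y,g\rangle$ [12], which is a supremum of affine functions.

For (iii), Minty's theorem gives $p$ with $\xi=\delta(y-p)\in\mathcal A(p)$. Then $\operatorname{dist}(y,Z)\le2\|y-p\|$, while
$$D(y,g)\ge\delta\|y-p\|^2-\|g\|\|y-p\|\ge\tfrac\delta2\|y-p\|^2-\tfrac1{2\delta}\|g\|^2.\qquad\square$$

The lower bound uses harmonic measure and the extended maximum principle [22]. For $x>0$, let
$$d\nu_x(\omega)=\frac{x\,d\omega}{\pi(x^2+\omega^2)}.$$
This is the harmonic measure of the right half-plane at $x$, with boundary points written as $i\omega$.

**Lemma 2.4**

(i) *Let $v$ be subharmonic near the half-disc $\{|\zeta|\le\frac14,\ \operatorname{Re}\zeta\ge0\}$, with $v\le M$ on it, where $M\ge0$. For $0<x<\frac14$,*
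$$v(x)\le\int_{-1/4}^{1/4}v(i\omega)_+\,d\nu_x(\omega)+6Mx.$$

(ii) *Let $0<4u\le U$, and let $\varpi$ be the harmonic measure at $u$ of the slit strip $\Omega=\{0<\operatorname{Re}\zeta<U\}\setminus[2u,U]$. Then $\varpi\le\nu_u$ on $i\mathbb R$, $\varpi(i\mathbb R)\ge\frac12$, and*
$$\varpi\{\operatorname{Re}\zeta\ge t\}\asymp(u/t)^2\quad(2u\le t\le U),\qquad\int_{\operatorname{Re}\zeta=U}|\zeta|^2d\varpi\lesssim u^2.$$

*Proof* In both parts, the comparison with $\nu$ follows from domain monotonicity. In (i), the arc has harmonic measure $\frac4\pi\arctan4x\le6x$.

For (ii), put $a=\sin(\pi u/U)\asymp u/U$. The relation $a\sin z=\sin(\pi\zeta/2U)$ maps $\Omega$ conformally onto the strip $0<\operatorname{Re}z<\pi/2$. It sends $u$ to a point $z_0\in[\pi/6,\pi/4]$. The left side of this strip has harmonic measure $1-2z_0/\pi\ge\frac12$. On the right side, the density at $z=\pi/2+iy$ is
$$\frac{\sin2z_0}{\pi(\cosh2y+\cos2z_0)}\asymp e^{-2|y|},$$
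and $a\sin z=a\cosh y$ there.

Hence the part of $\partial\Omega\setminus i\mathbb R$ on which $\sin(\pi\zeta/2U)\ge x$ has measure $\asymp(a/x)^2$, for every $x\ge a$. The choice $x=\sin(\pi t/2U)$ gives the first estimate. The choice $x=\cosh(\pi\omega/2U)$ gives
$$\varpi\{\operatorname{Re}\zeta=U,\ |\operatorname{Im}\zeta|\ge\omega\}\lesssim(u/U)^2e^{-\pi\omega/U},$$
and the second estimate follows by integration. $\square$

## 3 Main results

### 3.1 The algorithm and its rate

Below, $\theta\in(0,\frac1{20}]$ is a sufficiently small absolute constant. It is fixed in the proof of Theorem 3.3, and until then no implied constant depends on it.

**Algorithm 1** (Subgradient extragradient method with long-memory inertia)

**Initialization:** Take $x_{-1}=x_0\in\mathbb H$ and $m^1_{-1}=\dots=m^4_{-1}=0$. Put
$$\lambda=\frac{\theta^2}{4L},\qquad\delta=\frac{\theta^3}\kappa,\qquad\eta=\theta\delta,\qquad\gamma=\delta^{2/3}.$$

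**Step 1:** Update the averages
$$m_n^1=\frac{m^1_{n-1}+\eta(x_n-x_{n-1})}{1+\eta},\qquad m_n^2=\frac{m^2_{n-1}+\eta m^1_n}{1+\eta},$$
$$m_n^3=\frac{m^3_{n-1}+\delta m^2_n}{1+\delta},\qquad m_n^4=\frac{m^4_{n-1}+\gamma m^2_n}{1+\gamma},$$
and set $\varrho_n=x_n+\frac\theta2(m^3_n+m^4_n)$.

**Step 2:** Compute $y_n=\arg\min_{y\in C}\{\lambda f(\varrho_n,y)+\frac12\|\varrho_n-y\|^2\}$. Take $t_n\in\partial f(\varrho_n,\cdot)(y_n)$ with $\varrho_n-\lambda t_n-y_n\in N_C(y_n)$.

**Step 3:** With $H_n=\{z:\langle\varrho_n-\lambda t_n-y_n,z-y_n\rangle\le0\}$, compute
$$x_{n+1}=\arg\min_{y\in H_n}\{\lambda f(y_n,y)+\tfrac12\|\varrho_n-y\|^2\}.$$
Increase $n$ by one and return to Step 1.

To describe Step 1 compactly, extend sequences $w=(w_k)_{k\ge0}$ by zero to $k<0$. Put $(qw)_k=w_{k-1}$ and $s=1-q$. A power series in $q$ is called a *filter*; filters commute. For $a>0$ let
$$E_a=\frac a{a+s}=\sum_{j\ge0}a(1+a)^{-j-1}q^j,\qquad\text{so that}\quad sE_a=a(1-E_a).\tag{3}$$
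Define
$$\Theta=\sum_{i\ge1}\vartheta_iq^i=\frac\theta2\,qE_\eta^2(E_\delta+E_\gamma).$$
Then $\vartheta_i>0$, $\sum_i\vartheta_i=\theta$, and Step 1 says that
$$\varrho_n=x_n+\sum_{i=1}^n\vartheta_i(x_{n+1-i}-x_{n-i}).\tag{4}$$
Thus Algorithm 1 has the form (1)–(2) with $\beta_n=1$.

We first show that Steps 2 and 3 form an approximate proximal step in the sense of Solodov and Svaiter [26]. The computation starts as in [23, Lemma 3.1].

**Lemma 3.1** *Assume* (A1)–(A4), *let $D$ correspond to $\mathcal A_f$, and put $g_n=\varrho_n-x_{n+1}$. Then*
$$\|y_n-x_{n+1}\|\le\theta\|g_n\|,\qquad D(y_n,g_n)\le\theta\|g_n\|^2.\tag{5}$$

*Proof* Write $z=x_{n+1}$, $a=\|\varrho_n-y_n\|$, $b=\|y_n-z\|$ and $\mu=\lambda L/2=\theta^2/8$. Since $z\in H_n$,
$$\lambda f(\varrho_n,z)-\lambda f(\varrho_n,y_n)\ge\lambda\langle t_n,z-y_n\rangle\ge\langle\varrho_n-y_n,z-y_n\rangle.$$
By (A2), $\lambda f(y_n,z)\ge\langle\varrho_n-y_n,z-y_n\rangle-\mu(a^2+b^2)$. For $y\in C\subset H_n$, Lemma 2.1 gives $\lambda f(y_n,y)\ge\lambda f(y_n,z)+\langle g_n,y-z\rangle$. Together these yield
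$$\lambda f(y_n,y)\ge\langle g_n,y-y_n\rangle-\varepsilon_n,\qquad\varepsilon_n=\mu a^2-(1-\mu)b^2.$$
The choice $y=y_n$ shows that $\varepsilon_n\ge0$. Hence $b\le\theta a/2$, and so $a\le2\|g_n\|$, $b\le\theta\|g_n\|$ and $\varepsilon_n\le\theta\|g_n\|^2$. Finally, for $\xi\in\mathcal A_f(p)$, monotonicity gives
$$0\ge\lambda f(y_n,p)+\lambda f(p,y_n)\ge\langle g_n-\xi,p-y_n\rangle-\varepsilon_n.$$
Thus $D(y_n,g_n)\le\varepsilon_n$. $\square$

Put $\tau=\theta^4\gamma^2$ and $r=1+\tau$. Note that $\tau\le\theta^3\eta$ and $2\eta\le\delta\le\gamma\le1$. For a horizon $N$, define
$$\langle w,\tilde w\rangle_N=\sum_{k=0}^Nr^k\langle w_k,\tilde w_k\rangle,\qquad\|w\|_N^2=\langle w,w\rangle_N,\qquad|w|_N=\max_{k\le N}r^{k/2}\|w_k\|.$$
For a nonnegative scalar sequence, let $[\chi]_N=\sum_{k=0}^Nr^k\chi_k$.

Call $\sum_j|c_j|(1+\eta/2)^j$ the *size* of the filter $\sum_jc_jq^j$. The size is submultiplicative, and it bounds the norm of the filter for each of $\|\cdot\|_N$, $|\cdot|_N$ and $[\cdot]_N$. For $a\ge\eta$ the size of $E_a$ is at most $2$, so $\Theta$ has size $O(\theta)$. We use these bounds without comment.

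Summation by parts gives
$$\langle sw,\tilde w\rangle_N+\langle w,s\tilde w\rangle_N=r^N\langle w_N,\tilde w_N\rangle+\langle sw,s\tilde w\rangle_N-\tau\langle w,\tilde w\rangle_{N-1}.\tag{6}$$

The next lemma is the source of the acceleration. It is an energy estimate in the spirit of the multiplier method [30]. It says that the inertial term damps all oscillations except the slowest ones, which will be excluded by the error bound.

**Lemma 3.2** *For small $\theta$, every sequence $w$ and every $N$,*
$$\langle s(1-\Theta)w,w\rangle_N\ge\tfrac12r^N\|w_N\|^2+\tfrac14\|sw\|_N^2+\tfrac14\theta^3\delta\|E_\delta w\|_N^2-O(\theta)\big(\eta\|E_\eta w\|_N^2+|w|_N^2\big).$$

*Proof* Since $q=1-s$, partial fractions in $s$ give
$$s(1-\Theta)=s+\sum_{a\in\{\delta,\gamma\}}\big(\mu_aE_a-(\mu_a+\alpha_a)E_\eta+\alpha_aE_\eta^2\big),$$
where
$$\mu_a=\frac{\theta a(1+a)\eta^2}{2(a-\eta)^2},\qquad\alpha_a=\frac{\theta a(1+\eta)\eta}{2(a-\eta)}.$$
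We have $\mu_a,\alpha_a\lesssim\theta\eta$ and $\mu_\delta\ge\theta^3\delta/2$. Because $\delta^2=\gamma^3$, also $\mu_\gamma\ge\theta^3\gamma^2/2$.

By (6),
$$\langle sw,w\rangle_N\ge\tfrac12r^N\|w_N\|^2+\tfrac12\|sw\|_N^2-\tfrac\tau2\|w\|_N^2.$$
By (3), $w=E_aw+a^{-1}sE_aw$. Hence (6) gives $\langle E_aw,w\rangle_N\ge\frac12\|E_aw\|_N^2$ for $a\ge\eta$. The same decomposition with $a=\gamma$ gives
$$\tfrac\tau2\|w\|_N^2\le\theta^4\gamma^2\|E_\gamma w\|_N^2+4\theta^4\|sw\|_N^2\le\mu_\gamma\langle E_\gamma w,w\rangle_N+4\theta^4\|sw\|_N^2.$$

It remains to bound the terms containing $E_\eta$. Put $b=E_\eta w$, so that $\eta w=\eta b+sb$. Using (6), $\|sb\|_N\lesssim\|sw\|_N$ and $\|sE_\eta b\|_N\lesssim\eta\|b\|_N$, we obtain
$$\eta|\langle b,w\rangle_N|+\eta|\langle E_\eta b,w\rangle_N|\lesssim\eta\|b\|_N^2+|w|_N^2+\|sw\|_N^2.$$
Add these estimates. For small $\theta$, the loss $O(\theta)\|sw\|_N^2$ is at most $\frac14\|sw\|_N^2$. $\square$

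**Theorem 3.3** *There are absolute constants $\theta>0$ and $K\ge1$ with the following property. Let $\mathcal A$ be maximal monotone with zero set $Z\ne\emptyset$, let $0<\delta\le\theta^3$, and put $d=\operatorname{dist}(x_0,Z)$. Suppose that*
$$\delta\operatorname{dist}(p,Z)\le\|\xi\|\quad\text{whenever }\xi\in\mathcal A(p)\text{ and }\|p-x_0\|\le Kd.\tag{7}$$
*Let $x_n,\varrho_n,y_n$ satisfy* (4) *and* (5), *with $g_n=\varrho_n-x_{n+1}$, $\eta=\theta\delta$ and $\gamma=\delta^{2/3}$. Then there is $x^*\in Z$ such that*
$$\|x_n-x^*\|\le K(1+\theta^4\delta^{4/3})^{-n/2}d,\quad\forall n\ge0.$$

*Proof* Translate so that $P_Zx_0=0$. In Steps 1–4 we assume (7) for all $p$.

Define sequences by $z_k=x_{k+1}$, $v_k=x_{k+1}-x_k$, $e=y-z$, $u=sz$ and $\iota=(x_0,0,0,\dots)$. For any sequence $w$, write $w'=E_\delta w$ and $w''=E_\delta^2w$. By (3) and (4),
$$g=-(1-\Theta)v,\qquad v=u-\iota,\qquad\delta(w-w'')=sw'+sw''.\tag{8}$$
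Also $\|e_k\|\le\theta\|g_k\|$, $\|\iota'\|_N^2\lesssim\delta d^2$ and $|\iota'|_N\lesssim\delta d$.

*Step 1: a rough bound.* Lemma 2.3(i) and (5) give $\langle g_k,x_{k+1}\rangle\ge-2\theta\|g_k\|^2$. Hence
$$\|x_{k+1}\|^2+\tfrac12\|g_k\|^2\le\|\varrho_k\|^2.\tag{9}$$
Let $\mathbf 1=(1,1,\dots)$, so that $\Theta v=s\Theta(z-x_0\mathbf 1)$. The filter $s\Theta$ has no constant term, and by (3) the absolute values of its coefficients have sum at most $2\theta\eta$. Therefore
$$\|\varrho_k-x_k\|\le4\theta\eta\max_{j\le k}\|x_j\|,\qquad\|x_k\|\le(1+4\theta\eta)^kd.\tag{10}$$
Since $u'=\delta(1-E_\delta)z$, it follows that $\|u'_k\|+\|u''_k\|\lesssim\delta(1+4\theta\eta)^kd$. The filters $s(1-\Theta)E_\delta$ and $s(1-\Theta)E_\delta^2$ have size $O(\delta)$, and $r(1+4\theta\eta)\le1+\eta/2$. Thus
$$|\langle u',s(1-\Theta)\iota'\rangle_N|+|\langle u'',s(1-\Theta)\iota''\rangle_N|\lesssim\delta^2d^2.\tag{11}$$

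*Step 2: monotonicity.* Put
$$D^{(0)}_k=D(y_k,g_k),\qquad D^{(1)}_k=D(y_k',g_k'),\qquad D^{(2)}_k=D(y_k'',g_k'').$$
These vanish for $k<0$, since $0\in Z$. Lemma 2.3(ii) with $t=\delta/(1+\delta)$ gives
$$(1+\delta)D^{(1)}_k-D^{(1)}_{k-1}\le\delta D^{(0)}_k+\frac{1+\delta}\delta\big\langle(sy')_k,(sg')_k\big\rangle.$$
Let $I_1=\langle sy',sg'\rangle_N$ and $I_2=\langle sy'',sg''\rangle_N$. Summing with weights $r^k$, and arguing in the same way for the second average, we get
$$r^ND^{(j)}_N+\tfrac\delta2[D^{(j)}]_N\le\delta[D^{(j-1)}]_N+\frac{1+\delta}\delta I_j,\qquad j=1,2.$$
Eliminate $[D^{(1)}]_N$ and use (5). This gives
$$\tfrac\delta2r^ND^{(2)}_N+\tfrac{\delta^2}4[D^{(2)}]_N\le2\theta\delta^2\|g\|_N^2+2I_1+I_2.\tag{12}$$

Now $sy'=u'+se'$, and $sE_\delta$ has size $O(\delta)$. By (8) and (11),
$$I_1=-\langle s(1-\Theta)u',u'\rangle_N+O(\theta\delta^2\|g\|_N^2+\delta^2d^2).$$
The same formula holds for $I_2$ with $u''$ in place of $u'$. Moreover, (8) and $\delta\le\theta^3$ imply
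$$\delta^2\|g\|_N^2\lesssim\|su'\|_N^2+\|su''\|_N^2+\theta^3\delta\|u''\|_N^2+\delta^2d^2.\tag{13}$$
Apply Lemma 3.2 to $u'$ and $u''$ in (12). For small $\theta$, (13) allows us to absorb the terms $O(\theta\delta^2\|g\|_N^2)$. With
$$W_N=r^N\big(\|u_N'\|^2+\|u_N''\|^2+\delta D^{(2)}_N\big)+\delta^2[D^{(2)}]_N+\delta^2\|g\|_N^2+\theta^3\delta\|u''\|_N^2,$$
we obtain
$$W_N\lesssim\theta\Big(\eta\|E_\eta u'\|_N^2+\eta\|E_\eta u''\|_N^2+\max_{k\le N}W_k\Big)+\delta^2d^2.\tag{14}$$

*Step 3: the error bound.* Put
$$X=\|E_\eta u''\|_N,\qquad V^2=\theta^2\|u''\|_N^2+\eta[D^{(2)}]_N+\delta^2\|g\|_N^2+\delta d^2.$$
We claim that $X\lesssim V$. Introduce
$$w_k=x_0-(1-\theta)^{-1}\sum_{j=0}^kg_j''.$$
By (8), $w=x_0\mathbf 1+(1-\theta)^{-1}(1-\Theta)(z''-x_0\mathbf 1'')$. By (3), $\theta-\Theta=\delta^{-1}sE_\eta F$, where
$$F=1+\eta+qE_\eta+\tfrac\eta2qE_\eta\big(\delta^{-1}E_\delta+\gamma^{-1}E_\gamma\big)$$
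has size $O(1)$. Consequently,
$$\delta(w-y'')=\iota'+\iota''+(1-\theta)^{-1}FE_\eta(u''-\iota'')-\delta e''.\tag{15}$$
From (8) and (15) we get, for small $\theta$,
$$\delta\|w-y''\|_N\lesssim X+V,\qquad\theta\|g''\|_N\lesssim V,\qquad X\lesssim\|E_\eta g''\|_N+V.\tag{16}$$

For $k\ge0$, put
$$\Delta_k=\operatorname{dist}(w_k,Z),\qquad\chi_k=4\big(D^{(2)}_k+\|g_k''\|\|w_k-y_k''\|\big).$$
In this paragraph, read $w_j=x_0$ for $j<0$. Lemma 2.3(i) gives $\|w_k-p\|^2\le\|w_{k-1}-p\|^2+\chi_k$ for every $p\in Z$. Taking $p=P_Zw_j$, we obtain
$$\|w_k-w_j\|\le2\operatorname{dist}(w_j,Z)+\Big(\sum_{j<i\le k}\chi_i\Big)^{1/2},\qquad j\le k.\tag{17}$$
Average over all integers $j\le k$ with the weights $\eta(1+\eta)^{j-k-1}$. The average of $w_k-w_j$ is $-(E_\eta g'')_k/((1-\theta)\eta)$. By Jensen's inequality,
$$\eta^{-1}\|(E_\eta g'')_k\|\le2(E_\eta\Delta)_k+2d(1+\eta)^{-k-1}+\big(\eta^{-1}(E_\eta\chi)_k\big)^{1/2}.$$
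It follows that
$$\|E_\eta g''\|_N^2\lesssim\eta^2\|\Delta\|_N^2+\eta d^2+\eta[\chi]_N.$$

Apply Lemma 2.3(iii) to $(y_k'',g_k'')$ and use (16). Since $\eta=\theta\delta$, we find
$$\eta^2\|\Delta\|_N^2\lesssim V^2+\theta^2X^2,\qquad\eta[\chi]_N\lesssim V^2+VX.$$
Hence $X^2\lesssim V^2+VX+\theta^2X^2$, which proves the claim for small $\theta$.

By (3), $E_\eta u'=E_\eta u''+\theta(1-E_\eta)u''$, so $\|E_\eta u'\|_N\lesssim V$ as well. Since $\eta V^2\le W_N+\delta^2d^2$, inequality (14) becomes
$$W_N\lesssim\theta\max_{k\le N}W_k+\delta^2d^2.$$
We now fix $\theta$ so small that this and all the preceding absorptions are valid. From here on $\theta$ is an absolute constant, and
$$W_N\lesssim\delta^2d^2,\qquad V^2\lesssim\delta d^2\qquad\text{for all }N.\tag{18}$$

*Step 4: convergence.* By (18), $|u'|_N+|u''|_N\lesssim\delta d$, $|e|_N\lesssim d$ and $D^{(2)}_k\lesssim\delta r^{-k}d^2$. Then (8) and (15) give
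$$|g''|_N\lesssim\delta d,\qquad|w-y''|_N+|z-y''|_N\lesssim d.$$
Lemma 2.3(iii) now shows that $\Delta_k\lesssim r^{-k/2}d$. By (16) and (18), $[\chi]_N\lesssim d^2$ for all $N$. So (17) yields $\|w_k-w_j\|\lesssim r^{-j/2}d$ for $k\ge j\ge0$. Thus $w_k$ converges to some $x^*\in Z$, and
$$\|x_n-x^*\|\le K_1r^{-n/2}d,\qquad\|x_n\|\le K_1d$$
with an absolute constant $K_1$.

*Step 5: localization.* Put $K=4K_1+1$ and assume only (7). If $d=0$, the sequence is constant by (10). Otherwise let $B$ be the closed ball of radius $4K_1d$ about $0$.

By Rockafellar's sum theorem [5], $\mathcal A+N_B$ is maximal monotone. For $p\in B$, $\xi\in\mathcal A(p)$ and $t\ge0$, we have $\|\xi+tp\|\ge\|\xi\|$, because $\langle\xi,p\rangle\ge0$. Also $P_Zp\in B$. Hence $\mathcal A+N_B$ has zero set $Z\cap B$ and satisfies (7) for all $p$. When $y\in B$, replacing $\mathcal A$ by $\mathcal A+N_B$ does not increase $D(y,g)$.

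Suppose that $n$ is the first index with $y_n\notin B$. Replace step $n$ and all later steps by exact resolvent steps of $\mathcal A+N_B$, which satisfy (5). Steps 1–4, applied to this modified sequence, give $\|x_k\|\le K_1d$ for $k\le n$. By (5), (9) and (10), the original point satisfies $\|y_n\|\le2\|\varrho_n\|\le4K_1d$, a contradiction. So all $y_n$ lie in $B$, and Steps 1–4 apply to the original sequence with the operator $\mathcal A+N_B$. $\square$

We can now state the acceleration theorem for (EP).

**Theorem 3.4** *There is an absolute constant $K$ with the following property. Assume* (A1)–(A4), *put $d=\operatorname{dist}(x_0,S)$, and suppose that* (EP) *has an error bound with constant $\kappa\ge1$ on the closed ball of radius $Kd$ about $x_0$. Then the sequence of Algorithm 1 converges in norm to some $x^*\in S$, and*
$$\|x_n-x^*\|\le K\exp\Big(-\frac n{K\kappa^{4/3}}\Big)d,\quad\forall n\ge0.$$

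*Proof* Let $\xi\in\mathcal A_f(p)$ with $p$ in the ball, and let $\hat p$ minimize $L^{-1}f(p,\cdot)+\frac12\|p-\cdot\|^2$ over $C$. By Lemma 2.1,
$$\|p-\hat p\|^2\le-L^{-1}f(p,\hat p)\le(\lambda L)^{-1}\|\xi\|\|p-\hat p\|.$$
Hence $\operatorname{dist}(p,S)\le4\kappa\theta^{-2}\|\xi\|\le\|\xi\|/\delta$, which is (7). By Lemmas 2.2 and 3.1, Theorem 3.3 applies. Since $\theta^4\delta^{4/3}=\theta^8\kappa^{-4/3}$, it remains to enlarge $K$. $\square$

### 3.2 Optimality of the exponent

As is usual in lower bounds for linear problems [19], we represent the iterates as functions of the operator. The task is to exploit the signs in (2). The auxiliary notation of this subsection is independent of Sect. 3.1.

Let $h_{kj}\ge0$, and let $a_{kj}$ be real numbers with $\sum_{j\le k}|a_{kj}|\le1$. Define functions of $\zeta\in\mathbb C$ by $P_0=1$ and
$$Y_k=P_k+\zeta\sum_{j\le k}a_{kj}Y_j,\qquad P_{k+1}=P_k+\zeta\sum_{j\le k}h_{kj}Y_j.\tag{19}$$
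Fix $N$ and put $Y=Y_N$. By induction, $Y$ is a real polynomial of degree at most $N$ divided by $\prod_{j\le N}(1-a_{jj}\zeta)$, and $Y(0)=1$.

For $t>0$, define $Q_0=1$, $Q_{k+1}=Q_k+t\sum_{j\le k}h_{kj}Q_j$, and
$$\psi(t)=\log Q_N(t),\qquad\sigma(t)=\psi(t)-t\psi'(t).$$

Part (i) of the next lemma is an analogue of a known inequality for monotone events in percolation [14, Chap. 2].

**Lemma 3.5**

(i) *$0\le\sigma\le\psi$. In particular, $\psi(t)/t$ is nonincreasing.*

(ii) *$\log|Y(\zeta)|\le(1+2|\zeta|)\psi(|\zeta|)+1$ for $0<|\zeta|\le\frac14$, and $\log Y(t)\ge(1-2t)\psi(t)-1$ for $0<t\le\frac14$.*

(iii) *If $|\zeta|\le\frac14$ and $t=\operatorname{Re}\zeta>0$, then*
$$\log|Y(\zeta)|\le\psi(t)+|\zeta|^2\Big(\frac{10\sigma(t)}{t^2}+\frac{2\psi(t)}t\Big)+1.$$

*Proof* (i) Fix $t$ and put
$$\ell_k=\log Q_k,\qquad d_k=\ell_{k+1}-\ell_k,\qquad\pi_{kj}=\frac{th_{kj}Q_j}{Q_{k+1}},\qquad\pi_k=\sum_j\pi_{kj}=1-e^{-d_k}.$$
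Let $B_k=\sum_j\pi_{kj}\min\{1,\ell_{k+1}-\ell_j\}$, so that $\pi_k\min\{1,d_k\}\le B_k\le d_k$. Differentiating the recursion for $Q_k$ shows that $\sigma_k=\ell_k-t\ell_k'$ satisfies
$$\sigma_{k+1}=(1-\pi_k)\sigma_k+\sum_j\pi_{kj}(\sigma_j+\ell_k-\ell_j)+d_k-\pi_k.$$
We claim that $2\sigma_k\ge\sum_{i<k}B_i$. This is clear for $k=0$. If it holds up to $k$, then $2\sigma_j\ge\sum_{i<k}B_i-(\ell_k-\ell_j)$ for $j\le k$. Also $d_k-\pi_k\ge d_k\pi_k/2$, by concavity of $1-e^{-x}$. Hence
$$2\sigma_{k+1}\ge\sum_{i<k}B_i+\sum_j\pi_{kj}(\ell_{k+1}-\ell_j)\ge\sum_{i\le k}B_i.$$
This proves
$$\sum_{k<N}B_k\le2\sigma(t).\tag{20}$$
So $\sigma\ge0$. The bound $\sigma\le\psi$ holds because $\psi'\ge0$.

(ii) For $|\zeta|\le\frac14$, (19) gives $\max_{j\le k}|Y_j|\le2\max_{j\le k}|P_j|$, and therefore
$$|Y_k-P_k|\le2|\zeta|\max_{j\le k}|P_j|.\tag{21}$$
By induction, $|P_k(\zeta)|\le Q_k(|\zeta|(1+2|\zeta|))$. For $\zeta=t$, induction shows that $P_k$ is nondecreasing in $k$, that $Y_k\ge(1-2t)P_k$, and that $P_k\ge Q_k(t(1-2t))$. Now apply (i) and (21).

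(iii) Write $\xi=\zeta/t=1+iy$, $R_k=P_k(\zeta)e^{-\xi\ell_k}$ and $M_k=\max_{j\le k}|R_j|$. By (19) and (21),
$$R_{k+1}=e^{-\xi d_k}R_k+\xi\sum_j\pi_{kj}e^{-iy(\ell_{k+1}-\ell_j)}(R_j+\varepsilon_j),\qquad|\varepsilon_j|\le2|\zeta|M_k.$$
In particular, $|R_{k+1}-R_k|\le3|\xi|d_kM_k$. Summing this bound, we get
$$|e^{-iy(\ell_{k+1}-\ell_j)}R_j-R_k|\le4|\xi|\min\{1,\ell_{k+1}-\ell_j\}M_k,\qquad j\le k.$$
Furthermore,
$$|e^{-\xi d_k}-1+\xi\pi_k|=\Big|\xi\int_0^{d_k}(e^{-x}-e^{-\xi x})\,dx\Big|\le|\xi|^2\int_0^{d_k}xe^{-x}dx\le|\xi|^2B_k.$$
Inserting both estimates into the recursion gives
$$M_{k+1}\le\big(1+5|\xi|^2B_k+2|\zeta||\xi|d_k\big)M_k.$$
Multiply over $k<N$, and use (20) together with $|Y|\le\frac32M_Ne^{\psi(t)}$. $\square$

The next inequality says that $Y$ cannot be very small on one part of the imaginary axis without being large on another. It plays the role of Bode's sensitivity integral [7].

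**Lemma 3.6** *There is an absolute $u_0\in(0,\frac14)$ such that, for $0<u\le u_0$ and $m\ge0$,*
$$m\lesssim1+u\psi(u)+\int_{-1}^1\big(\log|Y(i\omega)|+m\big)_+\,d\nu_u(\omega).$$

*Proof* Denote the integral by $I$ and put $b=\psi(u)/u$. We shall choose an absolute $\varepsilon\in(0,\frac12]$, and then $u_0$.

Let $U$ be the least $t\ge4u$ with $\sigma(t)\le bt^2(t/u)^\varepsilon$. Since $\sigma(t)\le\psi(t)\le bt$ for $t\ge u$, we have $U\le u^{\varepsilon/(1+\varepsilon)}$ for small $u$. We may therefore assume that $U\le\frac18$ and $4e^{-1/(8U)}\le u^2$. Put $\Lambda=(U/u)^\varepsilon$.

The function $\Gamma(t)=bt-\psi(t)$ is nonnegative and nondecreasing for $t\ge u$. By the choice of $U$,
$$\Gamma'(t)\ge\sigma(t)/t\ge bt(t/u)^\varepsilon,\qquad4u\le t<U.\tag{22}$$

Take $\Omega$ and $\varpi$ from Lemma 2.4(ii), and define on $\partial\Omega$
$$\Phi(\zeta)=\begin{cases}-m+(\log|Y(\zeta)|+m)_+\mathbf 1_{\{|\zeta|\le1\}},&\operatorname{Re}\zeta=0,\\-\Gamma(\zeta)+2b\zeta^2+1,&\zeta\in[2u,U),\\-\Gamma(U)+12b\Lambda|\zeta|^2+1,&\operatorname{Re}\zeta=U.\end{cases}$$
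Let $\tilde\Phi$ be the Poisson integral of $\Phi$ in $\Omega$. Then $\tilde\Phi\ge-m-b$.

The function $v(\zeta)=\log|Y(\zeta)|-b\operatorname{Re}\zeta$ is subharmonic in the unit disc. By Lemma 3.5, $v\le\Phi$ on $\partial\Omega\cap\{|\operatorname{Im}\zeta|\le\frac18\}$, and $v\le b+1$ on $\Omega\cap\{|\operatorname{Im}\zeta|=\frac18\}$. The harmonic function $\operatorname{Re}\cos(\zeta/U)$ is positive on $\overline\Omega$. On the latter set it is at least $\frac14e^{1/(8U)}\ge u^{-2}$. The maximum principle in $\Omega\cap\{|\operatorname{Im}\zeta|<\frac18\}$ and Lemma 3.5(ii) now give
$$-2bu^2-1\le v(u)\le\int\Phi\,d\varpi+u^2(m+2b+1).\tag{23}$$

We estimate the integral by Lemma 2.4(ii). The imaginary axis contributes at most $-m/2+I$. Integrating the tail estimate gives
$$\int_{[2u,U)}\zeta^2\,d\varpi\lesssim u^2(1+\varepsilon^{-1}\log\Lambda).$$
By (22),
$$\int_{\operatorname{Re}\zeta>0}\Gamma(\operatorname{Re}\zeta)\,d\varpi\gtrsim\int_{4u}^U\Gamma'(t)\frac{u^2}{t^2}\,dt\ge bu^2\,\frac{\Lambda-4^\varepsilon}\varepsilon.$$
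Hence, with absolute constants $k_1,k_2>0$ that do not depend on $\varepsilon$,
$$\int\Phi\,d\varpi\le-\frac m2+I+1+\frac{bu^2}\varepsilon\big(k_1\varepsilon\Lambda+k_1\log\Lambda-k_2(\Lambda-2)\big).$$
Fix $\varepsilon=\min\{\frac12,k_2/(2k_1)\}$. The last bracket is then bounded above for $\Lambda\ge1$. Since $bu^2=u\psi(u)$, the assertion follows from (23). $\square$

For $\kappa>1$, let $\hat\nu_\kappa$ be the restriction of $\nu_u$, with $u=\kappa^{-2/3}$, to $[1/\kappa,1]$, normalized to have mass one.

**Lemma 3.7** *There are absolute constants $\kappa_0,K$ such that, for $\kappa\ge\kappa_0$, every function $Y=Y_N$ given by* (19) *satisfies*
$$\Big(\int|Y(i\omega)|^2d\hat\nu_\kappa(\omega)\Big)^{1/2}\ge K^{-1}\exp(-KN\kappa^{-4/3}).$$

*Proof* Put $\omega_0=1/\kappa$ and $u=\omega_0^{2/3}$, with $\kappa$ so large that $u\le u_0$. Write the left side as $e^{-m}$. We may assume $m>0$. Since $|Y(i\omega)|$ is even,
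$$\int_{\omega_0\le|\omega|\le1}|Y(i\omega)|^2d\nu_u\le e^{-2m},\qquad\int_{\omega_0}^1|Y(i\omega)|^2d\omega\lesssim\frac1u.\tag{24}$$

The denominator of $Y$ has modulus at most $2^{N+1}$ for $|\zeta|\le1$ and at least $2^{-N-1}$ for $|\zeta|\le\frac12$. Expand the numerator of $Y(i\omega)$ in the orthonormal Legendre polynomials of $[\frac12,1]$. The one of degree $j$ is at most $e^{O(j+1)}$ in modulus on the unit disc. So (24) gives
$$\log|Y(\zeta)|\le M\quad\text{for }|\zeta|\le\tfrac12,\qquad\text{where }0\le M\lesssim N+\log(1/u).$$

Next we bound $Y$ in the gap $|\omega|<\omega_0$. The function $Y(\zeta)Y(-\zeta)$ is even. Therefore
$$F(x)=Y(\zeta)Y(-\zeta),\qquad\zeta^2=x^2-\omega_0^2,$$
is holomorphic for $|x|\le\frac14$, and $\log|F|\le2M$ there. For real $y$ we have $F(iy)=|Y(i\omega)|^2$ with $\omega^2=y^2+\omega_0^2$. Thus (24) yields $\int_{-1/4}^{1/4}|y|F(iy)\,dy\lesssim1/u$.

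For $0<x\le\omega_0$, use the inequality
$$(\log F(iy))_+\le ux|y|F(iy)+\log\frac1{ux^2}+\Big(\log\frac x{|y|}\Big)_+.$$
The first and third terms have $\nu_x$-integrals $O(1)$ over $[-\frac14,\frac14]$. By Lemma 2.4(i), $(\log|F(x)|)_+\lesssim\log(1/x)+N\omega_0$. Since $F(x)=|Y(i\omega)|^2$ for $x^2=\omega_0^2-\omega^2$, integration over the gap gives
$$J:=\int_{-\omega_0}^{\omega_0}(\log|Y(i\omega)|)_+\,d\nu_u\lesssim\frac{\omega_0}u\Big(\log\frac1{\omega_0}+N\omega_0\Big)\lesssim1+Nu^2.$$

Now apply Lemma 2.4(i) to $\log|Y|$ at the point $u$. By (24),
$$\log Y(u)\le J+1+6Mu\lesssim1+Nu.$$
Lemma 3.5(ii) then gives $u\psi(u)\lesssim1+Nu^2$. Again by (24), the integral in Lemma 3.6 is at most $1+J+m\omega_0/u$. That lemma therefore yields
$$m\lesssim1+N\kappa^{-4/3}+m\kappa^{-1/3}.$$
For large $\kappa$ the last term is absorbed. $\square$

**Theorem 3.8** *There are absolute constants $\kappa_0,K$ with the following property. For every $\kappa\ge\kappa_0$ there is a problem* (EP) *satisfying* (A1)–(A4), *with a unique solution $x^*$ and a global error bound with constant $\kappa$, and there is a point $x_0\ne x^*$, such that every sequence generated from $x_0$ by* (1)–(2) *satisfies*
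$$\|x_n-x^*\|\ge K^{-1}\exp(-Kn\kappa^{-4/3})\|x_0-x^*\|,\quad\forall n\ge0.$$

*Proof* Regard $\mathbb H=L^2(\hat\nu_\kappa;\mathbb C)$ as a real Hilbert space. Put
$$C=\mathbb H,\qquad(Ax)(\omega)=-i\omega x(\omega),\qquad f(x,y)=\langle Ax,y-x\rangle,\qquad x_0\equiv1.$$
The operator $A$ is skew and $\kappa^{-1}\|x\|\le\|Ax\|\le\|x\|$. So (A1)–(A4) hold with $L=1$, the only solution is $0$, and the error bound holds with constant $\kappa$.

For this problem $H_k=\mathbb H$, and (1) becomes
$$y_k=\varrho_k-\lambda_kA\varrho_k,\qquad x_{k+1}=\varrho_k-\beta_k\lambda_kAy_k.$$
By (2) and induction, $x_k-x_{k-1}$ and $\varrho_k-x_k$ are nonnegative combinations of $-Ay_0,\dots,-Ay_{k-1}$. The same is then true of $\varrho_k-\varrho_{k-1}$ and $x_k-\varrho_{k-1}$.

Since $-A$ is multiplication by $\zeta=i\omega$, we obtain a system (19) by setting
$$P_{2k}=P_{2k+1}=Y_{2k}=\varrho_k,\quad Y_{2k+1}=y_k\quad(k<n),\qquad P_{2n}=Y_{2n}=x_n.$$
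The only nonzero coefficients $a_{kj}$ are $a_{2k+1,2k}=\lambda_k\le1$. Apply Lemma 3.7 with $N=2n$. $\square$

*Remark 3.9* The problem in Theorem 3.8 does not depend on the parameters, so the bound covers adaptive and randomized rules. For a fixed horizon $n\le n_0$, one may replace $\hat\nu_\kappa$ by its Gaussian quadrature with $2n_0+1$ nodes, because $|x_n(\omega)|^2$ is a polynomial of degree at most $4n_0$. This gives a bilinear saddle point problem in $\mathbb R^{4n_0+2}$.

## 4 Applications

In this section, $K$ and $\kappa_0$ are suitable absolute constants, and $d$ is the distance from $x_0$ to the solution set.

### 4.1 Variational inequalities

For $G:\mathbb H\to\mathbb H$, consider the problem
$$\text{Find }x^*\in C\text{ such that }\langle G(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{VIP}$$

**Corollary 4.1** *Let $G$ be monotone on $C$ and $L$-Lipschitz on $\mathbb H$, and let the solution set $S$ of* (VIP) *be nonempty. Suppose that $\kappa\ge1$ and*
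$$\operatorname{dist}(x,S)\le\kappa\|x-P_C(x-L^{-1}G(x))\|\quad\text{for }x\in C,\ \|x-x_0\|\le Kd.$$
*With $\lambda$ and $\varrho_n$ as in Algorithm 1, let*
$$y_n=P_C(\varrho_n-\lambda G(\varrho_n)),\qquad x_{n+1}=P_{H_n}(\varrho_n-\lambda G(y_n)),$$
*where $H_n$ is formed with $t_n=G(\varrho_n)$. Then $\|x_n-x^*\|\le K\exp(-n/(K\kappa^{4/3}))d$ for some $x^*\in S$. Over this class of problems, no scheme* (1)–(2) *has an exponent smaller than $4/3$.*

*Proof* Apply Theorem 3.4 to $f(x,y)=\langle G(x),y-x\rangle$ with $c_1=c_2=L/2$. The problem in Theorem 3.8 has this form. $\square$

### 4.2 Fixed points

For a nonexpansive mapping $T:\mathbb H\to\mathbb H$, the multi-step inertial Krasnosel'skiĭ–Mann iteration is
$$\varrho_n=x_n+\sum_{i=1}^n\vartheta_{n,i}(x_{n+1-i}-x_{n-i}),\qquad x_{n+1}=(1-\beta_n)\varrho_n+\beta_nT\varrho_n.\tag{25}$$
It includes inertial forms of the proximal point and Douglas–Rachford methods.

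**Corollary 4.2** *Consider nonexpansive mappings $T$ with $\operatorname{Fix}T\ne\emptyset$ such that, for some $\kappa\ge1$,*
$$\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\|x-Tx\|\quad\text{whenever }\|x-x_0\|\le3Kd.$$

(i) *For every such $T$, iteration* (25) *with $\beta_n=\frac12$ and the coefficients $\vartheta_{n,i}=\vartheta_i$ of Algorithm 1 satisfies $\|x_n-x^*\|\le K\exp(-n/(K\kappa^{4/3}))d$ for some $x^*\in\operatorname{Fix}T$.*

(ii) *For $\kappa\ge\kappa_0$ there are such a $T$ and a point $x_0\notin\operatorname{Fix}T$ for which every choice of $\vartheta_{n,i},\beta_n\ge0$ gives $\operatorname{dist}(x_n,\operatorname{Fix}T)\ge K^{-1}\exp(-Kn\kappa^{-4/3})d$ for all $n$.*

*Proof* (i) The mapping $(I+T)/2$ is the resolvent of a maximal monotone operator $\mathcal A$ with zero set $Z=\operatorname{Fix}T$ [5]. Hence (5) holds with $y_n=x_{n+1}$.

Let $\xi\in\mathcal A(p)$ with $\|p-x_0\|\le Kd$. If $\|\xi\|\ge\operatorname{dist}(p,Z)$, then (7) is clear. Otherwise $x=p+\xi$ satisfies $\|x-x_0\|\le3Kd$ and $x-Tx=2\xi$. So
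$$\operatorname{dist}(p,Z)\le\operatorname{dist}(x,Z)\le2\kappa\|\xi\|\le\|\xi\|/\delta,$$
and Theorem 3.3 applies.

(ii) Take $A$ and $x_0$ from Theorem 3.8, and put $T=(I-A)(I+A)^{-1}$. This is a linear isometry with $\|x-Tx\|\ge\|x\|/\kappa$. With $y_k=(I+A)^{-1}\varrho_k$, we have $y_k=\varrho_k-Ay_k$ and $x_{k+1}=\varrho_k-2\beta_kAy_k$. As before, (19) holds with $P_k=\varrho_k$, $Y_k=y_k$ and $a_{kk}=1$ for $k<n$, and with $P_n=Y_n=x_n$. Apply Lemma 3.7. $\square$

## 5 Examples

The examples are analytic; we report no numerical experiments. The first shows that one-step inertia cannot produce the acceleration of Theorem 3.4.

*Example 5.1* Let $\mathbb H=C=\mathbb C\cong\mathbb R^2$, $\kappa\ge2$, and $f(x,y)=\langle-ix/\kappa,y-x\rangle$. Conditions (A1)–(A4) hold with $L=1$, and the error bound holds with constant $\kappa$. (Adding a second block $-ix$, started at zero, makes this value of $L$ exact.) Consider (1)–(2) with $\vartheta_{n,1}\in[0,1]$ and $\vartheta_{n,i}=0$ for $i\ge2$. This contains the algorithm of [23] started at rest. We claim that
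$$|x_n|\ge(1+\kappa^{-2})^{-n}|x_0|\ge e^{-n/\kappa^2}|x_0|.$$

Let $x_0\neq0$ and $\varphi=\arctan(1/\kappa)<\pi/6$. Let $\mathcal K$ be the closed convex cone $\{0\le\arg w\le\pi/2+\varphi\}$. Every $w\in\mathcal K$ satisfies $|1+w|\ge\cos\varphi$ and $w/(1+w)\in\mathcal K$. Put $r_n=1-x_{n-1}/x_n$, with $r_0=0$. Then
$$x_{n+1}=(1+e_n)(1+p_n)x_n,\qquad p_n=\vartheta_{n,1}r_n,\qquad e_n=\frac{\beta_n\lambda_n}\kappa\Big(i-\frac{\lambda_n}\kappa\Big)\in\mathcal K.$$

Suppose that $r_n\in\mathcal K$ and $|x_n|\ge\cos^2\varphi\,|x_{n-1}|$. The last formula gives $|x_{n+1}|\ge\cos^2\varphi\,|x_n|$. Since $|x_{n-1}/x_n|\le\frac54$ and $\vartheta_{n,1}\le1$, we have $0\le\arg(1+p_n)\le\arcsin\frac58<\pi/4$. Hence $0\le\arg(x_{n+1}/x_n)<\pi$, and so $\operatorname{Im}r_{n+1}\ge0$. Moreover,
$$r_{n+1}=\frac{p_n/(1+p_n)+e_n}{1+e_n}$$
is a quotient of two elements of $\mathcal K$. Therefore $r_{n+1}\in\mathcal K$. The claim follows by induction, because $\cos^2\varphi=(1+\kappa^{-2})^{-1}$.

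*Example 5.2* Consider the Nash–Cournot bifunction $f(x,y)=\langle Px+Qy+c,y-x\rangle$ on a box $C\subset\mathbb R^m$, used as a test problem in [23, 27]. Assume that $Q$ and $P-Q$ are symmetric positive semidefinite and that $P\ne Q$. Then (A1)–(A4) hold with $L=\|P-Q\|$.

The proximal residual map is continuous and piecewise affine. By Robinson's theorem [24] and the boundedness of $C$, an error bound holds on all of $C$ with some constant $\kappa$. Theorem 3.4 therefore applies from every starting point, with no assumption of uniqueness or strict complementarity.
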